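\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\Gt}{\widetilde{\Gamma}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Optimal simulation points for excursion sets\\ under an arbitrary Gaussian random field prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The excursion set of a Gaussian random field can be approximated by simulating the field at $m$ points and kriging in between. Azzimonti, Bect, Chevalier and Ginsbourger characterized the sequences of points for which the expected distance in measure to the true set tends to zero. We determine how small this distance can be. For every continuous Gaussian field, threshold and finite measure, $m$ well chosen points do as well as the best reconstruction from any $k\le m$ linear functionals, up to the factor $1+4\sqrt{k/(m+1-k)}$. The excess over $1$ has the optimal order for $m\ge 2k$. We then study the two greedy algorithms proposed by those authors. Under a non-degeneracy condition both are consistent, and for H\"older kernels each attains every polynomial-logarithmic rate that linear functionals can attain for its criterion. For stationary priors the optimal error is governed by the tail of the Karhunen--Lo\`eve spectrum. For tensor product Mat\'ern kernels the optimal error and the errors of both algorithms have the exact order $m^{-\nu}(\log m)^{(d-1)(\nu+1/2)}$.

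\smallskip
\noindent\textbf{Keywords:} Set estimation, Gaussian processes, conditional simulations, greedy algorithms, convergence rates
\end{abstract}

\section{Introduction}

Safety studies often ask which inputs drive an expensive simulator above a critical threshold. When the simulator is modeled by a Gaussian random field $Z$, the answer is a random set $\Gamma$, and most summaries of its uncertainty have to be computed from conditional simulations. Simulating on a fine grid is costly. Azzimonti, Bect, Chevalier and Ginsbourger~\cite{ABCG} therefore simulate $Z$ at $m$ points only, predict it elsewhere, and use the excursion set $\Gt$ of the predictor.

The main result of~\cite{ABCG} says that, along a sequence of simulation points, the expected distance in measure between $\Gamma$ and $\Gt$ tends to zero if and only if the prediction variance tends to zero almost everywhere. It does not tell how many points a given accuracy requires, or whether other variables, such as Karhunen--Lo\`eve coefficients, would be much better ones to simulate. Two greedy rules for choosing the points, Algorithms~A and~B, are proposed there as heuristics, without a convergence proof.

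Quantitative results are available for related questions. Vazquez and Piera Mart\'inez~\cite{VP} bound the misclassification probability at a point by $O(s|\log s|^{1/2})$, where $s$ is the kriging standard deviation, and deduce upper bounds in terms of the fill distance for Sobolev-type kernels. Consistency of adaptive designs, whose points depend on the observed values, is proved in~\cite{BBG}. For the \emph{integrated variance}, volume sampling shows that $m$ points match the best $k$ linear functionals up to the factor $(m+1)/(m+1-k)$ \cite{DRVW,GS,BBC}, and sequential rules are analyzed in~\cite{CETW,FL}. Greedy maximization of the variance is treated in~\cite{DPW,SH,NPU}. Subspace approximation with other losses is studied in~\cite{SV,CW}. In particular, for sums of distances, about $k^2/\eps$ data points, up to a logarithm, span a space that contains a $(1+\eps)$-optimal subspace of dimension $k$~\cite{SV}.

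These results do not settle the case of the distance in measure. Its integrand behaves like a standard deviation, with a weight that may be unbounded. It also saturates: at a poorly predicted point, a modest reduction of variance can leave the misclassification probability almost unchanged. This is an obstacle for greedy rules.

Our main contribution, Theorem~\ref{thm:main}, is a comparison that holds for every field and has absolute constants. It shows that $O(k/\eps^2)$ simulation points come within a factor $1+\eps$ of any reconstruction from $k$ linear functionals, for $0<\eps\le1$. As $\eps\to0$ this order is necessary, in contrast with the order $k/\eps$ for the integrated variance. Our second contribution is the rate optimality of Algorithms~A and~B, with no assumption on the form of the kernel.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} gives a one-dimensional formula for the misclassification probability and states the main theorem. Section~\ref{sec:pract} treats the two algorithms. Section~\ref{sec:appl} computes the rates for stationary priors, including the kernels used in the experiments of~\cite{ABCG}. The longer proofs are in Appendices~\ref{app:main} and~\ref{app:algo}.

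\section{Preliminaries}\label{sec:prelim}

Let $D\subset\mathbb{R}^d$ be compact, let $t\in\mathbb{R}$, and let $\mu$ be a finite Borel measure on $D$, normalized so that $\mu(D)=1$. We work under the posterior probability $\prob_n$ given $n\ge0$ evaluations. Under $\prob_n$ the field $Z$ is Gaussian with continuous paths, mean $\mathfrak m_n$, covariance $\mathfrak K_n$ and standard deviation $s_n$. These three functions are then continuous. We set $\Gamma=\{\x\in D:Z(\x)\ge t\}$. The expected distance in measure from $\Gamma$ to a jointly measurable random set $\Gamma'$ is
\[
d_{\mu,n}(\Gamma,\Gamma')=\esp_n[\mu(\Gamma\triangle\Gamma')].
\]

Put $z_\x=Z(\x)-\mathfrak m_n(\x)$, and let $H$ be the closed span of these variables in $L^2(\prob_n)$. Its elements are the centered linear functionals of the field. For a finite-dimensional subspace $V\subset H$ with orthogonal projector $P_V$, define
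\[
\Zt_V(\x)=\mathfrak m_n(\x)+P_Vz_\x,\qquad
\Gt(V)=\{\Zt_V\ge t\},\qquad
s_V(\x)=\dist(z_\x,V).
\]
Let $\rho_V(\x)=\prob_n(\x\in\Gamma\triangle\Gt(V))$, and
\[
R(V)=d_{\mu,n}(\Gamma,\Gt(V))=\int\rho_V\dd\mu,\qquad
\bar R(V)=\sup_D\rho_V .
\]
In all this notation a finite design $E\subset D$ stands for the span of $\{z_\e:\e\in E\}$. Thus $\Zt_E(\x)=\esp_n(Z(\x)\mid Z(E))$, and $\Gt(E)$ is the reconstruction in the consistency result of~\cite{ABCG}.

\begin{definition}[Optimal errors]
For $m,k\ge1$, the optimal errors with $m$ simulation points and with $k$ linear functionals are
\[
r_m=\inf_{|E|\le m}R(E),\qquad \ell_k=\inf_{\dim V\le k}R(V).
\]
We also set $\bar\ell_k=\inf_{\dim V\le k}\bar R(V)$ and $w_k=\inf_{\dim V\le k}\sup_D s_V$.
\end{definition}

We write $\Phi$ for the standard normal distribution function, $v\otimes v$ for the operator $\langle v,\cdot\rangle v$, and $a_m\asymp b_m$ when $a_m=O(b_m)$ and $b_m=O(a_m)$.

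\section{Main results}\label{sec:main}

\subsection{Expected distance in measure in terms of an angle}

Clearly $\rho_V=0$ outside $D_+=\{s_n>0\}$. For $\x\in D_+$ put
\[
\xi_\x=\frac{z_\x}{s_n(\x)},\qquad
u(\x)=\frac{|t-\mathfrak m_n(\x)|}{s_n(\x)},\qquad
\theta_V(\x)=\arcsin\frac{s_V(\x)}{s_n(\x)} .
\]
Thus $\theta_V(\x)$ is the angle between $\xi_\x$ and $V$. We often omit the argument $\x$.

\begin{proposition}[Misclassification probability]\label{prop:formula}
a) On $D_+$ we have $\rho_V=F_u(\theta_V)$, where
\[
F_u(\theta)=\frac1\pi\int_0^\theta\exp\Bigl(-\frac{u^2}{2\cos^2\phi}\Bigr)\dd\phi,\qquad 0\le\theta\le\frac\pi2 .
\]
b) Let $\Gamma'$ be any measurable function of $k$ variables that are jointly Gaussian with $Z$. Then $d_{\mu,n}(\Gamma,\Gamma')\ge\ell_k$.
\end{proposition}

\begin{proof}
a) The case $\theta=\theta_V=0$ is trivial, so let $\theta>0$. Put $v=(t-\mathfrak m_n)/s_n$. Write $\xi_\x=X\cos\theta+Y\sin\theta$, where $X,Y$ are independent standard normal variables and $P_V\xi_\x=X\cos\theta$. Given $X$, the probability of an error is $\Phi(-|v-X\cos\theta|/\sin\theta)$. Hence $\rho_V$ is half the probability that $v$ lies between the two variables $Y_\pm=X\cos\theta\pm Y\sin\theta$. These are standard normal with correlation $\cos2\theta$, and by exchangeability
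\[
\rho_V=\Phi(v)-\prob_n(Y_-\le v,\ Y_+\le v).
\]
The derivative of the bivariate normal distribution function with respect to the correlation is its density~\cite{Plackett}. Therefore
\[
\rho_V=\int_{\cos2\theta}^1\frac{e^{-u^2/(1+c)}}{2\pi\sqrt{1-c^2}}\dd c,
\]
and the substitution $c=\cos2\phi$ gives the formula.

b) Let $V'$ be the span of the $k$ variables after centering. The definitions and part~a) apply to $V'$ even if $V'\not\subset H$. Given these variables, $Z(\x)$ is Gaussian with mean $\Zt_{V'}(\x)$, so $\Gt(V')$ selects a most probable alternative at every $\x$. By Tonelli's theorem, $d_{\mu,n}(\Gamma,\Gamma')\ge R(V')$. The space $V=P_HV'$ satisfies $s_V\le s_{V'}$, so $R(V')\ge R(V)\ge\ell_k$.
\end{proof}

In terms of Owen's function~\cite{Owen}, $F_u(\theta)=2T(u,\tan\theta)$, and part~a) is a classical reduction of the bivariate normal expression in~\cite{ABCG}. Its use here is that $F_u$ is strictly increasing and \emph{concave}, with $F_u(0)=0$. In particular $F_u(\theta)/\theta$ is nonincreasing, and for $\theta<\pi/2$,
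\begin{equation}\label{eq:F}
e^{-u^2\tan^2\theta/2}\;\frac\theta\pi\,e^{-u^2/2}
=\theta F_u'(\theta)\le F_u(\theta)\le\frac\theta\pi\,e^{-u^2/2}.
\end{equation}
Since $F_u(\pi/2)=\Phi(-u)$ and $\sin\theta\le\theta\le\frac\pi2\sin\theta$, we obtain
\begin{equation}\label{eq:twosided}
\frac2\pi\,\Phi(-u)\,\frac{s_V}{s_n}\le\rho_V\le\frac12\,e^{-u^2/2}\,\frac{s_V}{s_n}\qquad\text{on }D_+ .
\end{equation}
We shall also use the implication
\begin{equation}\label{eq:half}
4\rho_V(\x)\le\rho_E(\x)\quad\Longrightarrow\quad s_V(\x)\le\tfrac12 s_E(\x).
\end{equation}
Indeed, concavity gives $\theta_V\le\theta_E/4$, whence $\sin\theta_V\le\frac\pi8\sin\theta_E$.

\subsection{Convergence result}

Along nested designs $s_{E_m}$ is nonincreasing, so~\eqref{eq:twosided} and dominated convergence give back the consistency criterion of~\cite{ABCG}. The following theorem says how small the error can be made.

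\begin{theorem}[Simulation points against linear functionals]\label{thm:main}
Let $m\ge k\ge1$.

\noindent a) For every $D$, $Z$, $t$ and $\mu$ as in Section~\ref{sec:prelim},
\[
\ell_m\le r_m\le\Bigl(1+4\sqrt{\frac{k}{m+1-k}}\Bigr)\,\ell_k .
\]
In particular $r_{2k-1}\le5\ell_k$.

\noindent b) There exist $D$, $Z$, $t$ and $\mu$ for which
\[
r_m\ge\Bigl(1+\frac17\sqrt{\frac km}\Bigr)\,\ell_k>0 .
\]
\end{theorem}

For $m\ge2k$, the supremum of $r_m/\ell_k$ over all problems thus lies between $1+\frac17\sqrt{k/m}$ and $1+6\sqrt{k/m}$. By Proposition~\ref{prop:formula}b), the competitors include all affine predictors from $k$ points, all Karhunen--Lo\`eve, Fourier or wavelet truncations to $k$ fixed terms, and any nonlinear processing of these. The theorem is proved in Appendix~\ref{app:main}.

\section{Practicalities}\label{sec:pract}

The design in Theorem~\ref{thm:main} is built from a good subspace, which a user does not know. We now show that the algorithms of~\cite{ABCG} find the right rate without this knowledge. Both start from $E_0=\emptyset$ and set $E_{m+1}=E_m\cup\{\e_{m+1}\}$. We allow inexact optimization through a fixed factor $q\in(0,1]$; the original rules correspond to $q=1$.

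We assume that the field is nowhere known to equal the threshold:
\begin{equation}\label{eq:H}
\gamma:=\min_{\x\in D}\bigl(s_n(\x)+|t-\mathfrak m_n(\x)|\bigr)>0. \tag{H}
\end{equation}
For a strictly positive definite prior kernel this only says that no observed value equals $t$. Under~\eqref{eq:H} we have $s_n\ge\gamma/(1+u)$ on $D_+$. Since $(1+u)e^{-u^2/2}\le2$, inequality~\eqref{eq:twosided} gives
\begin{equation}\label{eq:chain}
\ell_k\le\bar\ell_k\le w_k/\gamma .
\end{equation}
Moreover $w_k\to0$, because $\{z_\x:\x\in D\}$ is compact in $H$.

Call a sequence $(a_k)_{k\ge1}$ \emph{moderate} if it is positive, nonincreasing, tends to zero, and satisfies $\inf_k a_{2k}/a_k>0$. Every rate $k^{-\alpha}(\log k)^{\alpha'}$ with $\alpha>0$ and $\alpha'\in\mathbb{R}$ is of the order of a moderate sequence.

\subsection{Algorithm A: minimizing the distance in measure}

Algorithm~A chooses $\e_{m+1}$ such that
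\[
R(E_m)-R(E_{m+1})\ge q\,\sup_{\y\in D}\bigl(R(E_m)-R(E_m\cup\{\y\})\bigr).
\]

\begin{theorem}[Rate of Algorithm A]\label{thm:A}
Under~\eqref{eq:H}, Algorithm~A satisfies $R(E_m)\to0$. Suppose further that $\ell_k=O(a_k)$ for a moderate sequence $(a_k)$.

\noindent a) For every $\eta>0$, $R(E_m)=O(a_m^{1-\eta})$.

\noindent b) If $w_k=O(a_k^\beta)$ for some $\beta>0$, then $R(E_m)=O(a_m)$.
\end{theorem}

\begin{remark}
The condition in b) holds for every moderate sequence when $\mathfrak K_n$ is H\"older continuous. Indeed, a space filling design then gives $w_k=O(k^{-\alpha})$ for some $\alpha>0$, while a moderate sequence is bounded below by $ck^{-p}$ for some $c,p>0$. If moreover $(\ell_k)$ is itself moderate, then $R(E_m)\asymp r_m\asymp\ell_m$.
\end{remark}

\subsection{Algorithm B: maximizing the misclassification probability}

Algorithm~B chooses $\e_{m+1}$ such that $\rho_{E_m}(\e_{m+1})\ge q\,\bar R(E_m)$. It does not use $\mu$, so its natural benchmark is $\bar\ell_k$. Since $R\le\bar R$, its guarantee holds for all $\mu$ at once.

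\begin{theorem}[Rate of Algorithm B]\label{thm:B}
Under~\eqref{eq:H}, Algorithm~B satisfies $\bar R(E_m)\to0$. If $\bar\ell_k=O(a_k)$ for a moderate sequence $(a_k)$, then statements a) and b) of Theorem~\ref{thm:A} hold with $\bar R$ in place of $R$.
\end{theorem}

\begin{remark}
Condition~\eqref{eq:H} cannot be dropped from Theorem~\ref{thm:B}. Take Brownian motion on $[0,1]$, $t=0$ and the Lebesgue measure. For every finite design, $\rho_E(x)$ tends to the largest possible value $1/2$ as $x\downarrow0$. For any $q<1$, Algorithm~B may therefore stay in $(0,1/2]$ forever, and it is then inconsistent.
\end{remark}

Both theorems are proved in Appendix~\ref{app:algo}.

\section{Application: exact rates for stationary priors}\label{sec:appl}

Let the prior kernel $\mathfrak K$ be continuous and stationary on $\mathbb{R}^d$, and let $\mathfrak K_n$ be the associated simple or ordinary kriging covariance. Denote by $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of $\mathfrak K$ on $L^2([0,1]^d)$, and put
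\[
\tau_k=\Bigl(\sum_{j>k}\lambda_j\Bigr)^{1/2}.
\]

\begin{proposition}[Stationary priors]\label{prop:stat}
Assume~\eqref{eq:H}. Assume also that $\mu$ dominates a positive multiple of the Lebesgue measure on a closed cube $Q\subset D_+$ of positive volume. Then there is an integer $C$ such that
\[
\tau_{Cm}\le C\ell_m\le Cr_m\quad\text{and}\quad r_{Cm}\le C\tau_m\qquad(m\ge1).
\]
If $(\tau_k)$ is moderate, then $R(E_m)\asymp r_m\asymp\ell_m\asymp\tau_m$ for both algorithms.
\end{proposition}

\begin{proof}
Let $(z^0_\x)_{\x\in\mathbb{R}^d}$ be a centered field with covariance $\mathfrak K$, and let $H^0$ be its closed span. The shifts $U_\h z^0_\x=z^0_{\x+\h}$ form a strongly continuous unitary group on $H^0$.

We first show that for any cube $Q'$ and bounded set $D'$ there is an integer $C$ with the following property. For every finite-dimensional $V\subset H^0$ there is $W\subset H^0$ with
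\begin{equation}\label{eq:avg}
\dim W\le C\dim V,\qquad
\sup_{\x\in D'}\dist(z^0_\x,W)\le C\int_{Q'}\dist(z^0_\x,V)\dd\x .
\end{equation}
We use the classical device of averaging a projector over translations. Write $Q'=\mathbf b+[0,2\alpha]^d$. By covering $D'$ and adding the resulting spaces, we may assume $D'=\mathbf c+[0,\alpha]^d$. Let $T$ be the average of $U_\h P_VU_{-\h}$ over $\h\in\mathbf c-\mathbf b-[0,\alpha]^d$. Then $0\le T\le I$ and $\tr T=\dim V$. For $\x\in D'$, the vector $(I-T)z^0_\x$ is the average of $U_\h(I-P_V)z^0_{\x-\h}$, and $\x-\h\in Q'$. Hence
\[
\|(I-T)z^0_\x\|\le\alpha^{-d}\int_{Q'}\dist(z^0_\y,V)\dd\y .
\]
Let $W$ be spanned by the eigenvectors of $T$ with eigenvalue above $1/2$. Then $\dim W\le2\dim V$ and $\dist(v,W)\le2\|(I-T)v\|$ for all $v$. This proves~\eqref{eq:avg}.

The kernel $\mathfrak K_n$ is the covariance of the kriging errors. We may therefore regard $H$ as a subspace of $H^0$, with $z_\x-z^0_\x$ in a fixed space $X$ of dimension at most $n$. For $W\subset H^0$ and $V\subset H$ this gives
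\begin{equation}\label{eq:transfer}
s_{P_H(W+X)}(\x)\le\dist(z^0_\x,W),\qquad \dist(z^0_\x,V+X)\le s_V(\x).
\end{equation}
Recall also that $\tau_k^2$ is the minimum of $\int_{[0,1]^d}\dist^2(z^0_\x,V)\dd\x$ over $\dim V\le k$.

Apply~\eqref{eq:avg} to a minimizing space, with $Q'=[0,1]^d$ and $D'=D$. With~\eqref{eq:transfer} we get $w_{Cm+n}\le C\tau_m$. The upper bound follows, since $r_{2k}\le5\ell_k\le5w_k/\gamma$ by Theorem~\ref{thm:main} and~\eqref{eq:chain}.

Conversely, let $V\subset H$ with $\dim V\le m$. On $Q$ the functions $u$ and $s_n$ are bounded, so~\eqref{eq:twosided} gives $\int_Qs_V\dd\x\le CR(V)$. Apply~\eqref{eq:avg} to $V+X$, with $Q'=Q$ and $D'=[0,1]^d$. We get $\tau_{C(m+n)}\le C'R(V)$, which gives the lower bound.

If $(\tau_k)$ is moderate, these inequalities show that $\ell_k$, $\bar\ell_k$, $w_k$ and $r_k$ all have order $\tau_k$. Theorems~\ref{thm:A} and~\ref{thm:B} then apply with $a_k=\tau_k$ and $\beta=1$.
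\end{proof}

\begin{corollary}[Tensor product Mat\'ern kernels]
Let $D=[0,1]^d$, let $\mu$ be the Lebesgue measure, and let $\mathfrak K$ be a tensor product of Mat\'ern kernels of smoothness $\nu>0$. If no observed value equals $t$, then for both algorithms
\[
d_{\mu,n}(\Gamma,\Gt(E_m))\asymp r_m\asymp\ell_m\asymp m^{-\nu}(\log m)^{(d-1)(\nu+1/2)} .
\]
\end{corollary}

\begin{proof}
The kernel is strictly positive definite, so $s_n$ vanishes only at the evaluation points and Proposition~\ref{prop:stat} applies. The order of $\tau_m$ is classical (see~\cite{Ritter}). On an interval the Mat\'ern eigenvalues have order $j^{-(2\nu+1)}$~\cite{Widom}. The number of $d$-tuples of positive integers with product at most $M$ has order $M(\log M)^{d-1}$. Hence $\lambda_j\asymp(j^{-1}(\log j)^{d-1})^{2\nu+1}$, and it remains to sum over $j>m$.
\end{proof}

\section{Conclusions}

For the expected distance in measure, point simulations are nearly as efficient as any fixed set of linear functionals, whatever the Gaussian field. Under mild conditions the two greedy algorithms of~\cite{ABCG} attain the optimal rate. For tensor product Mat\'ern kernels the dimension enters this rate only through a logarithmic factor, although that factor and the constants can be large at practical sample sizes.

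Some questions are left open. We have not determined the best factor in Theorem~\ref{thm:main} when $m$ is close to $k$. When the optimal error decays faster than every power, Theorem~\ref{thm:main} and the first part of Proposition~\ref{prop:stat} still apply, but for the algorithms we only obtain decay faster than every power. Designs that depend on the simulated values are outside the comparison.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

A change of measure, in the spirit of reweighted least squares, reduces part a) to the following one-sided estimate. We write $a_+=\max(a,0)$.

\begin{lemma}\label{lem:onesided}
Let $1\le\dim V\le k\le m$, and let $\tilde\mu$ be a finite Borel measure on $D_+$ with $\int\sin^2\theta_V\dd\tilde\mu\le1$. There is a design $E$ with $|E|\le m$ and
\[
\Delta(E):=\int\sin^2\bigl((\theta_E-\theta_V)_+\bigr)\dd\tilde\mu\le(1+\sqrt2)^2\,\frac{k}{m+1-k}.
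\]
\end{lemma}

\paragraph{Part a).}
The inequality $\ell_m\le r_m$ is trivial, and so is the case $\mu(D_+)=0$. Otherwise fix $V$ with $1\le\dim V\le k$ and $\delta\in(0,\pi/2)$. On $D_+$ put
\[
\vartheta=\max(\theta_V,\delta),\qquad
R_\delta=\int_{D_+}F_u(\vartheta)\dd\mu,\qquad
\mathrm{d}\tilde\mu=\frac{F_u(\vartheta)}{R_\delta\sin^2\vartheta}\dd\mu .
\]
Then $0<R_\delta\le R(V)+\delta/\pi$, and $\tilde\mu$ satisfies the assumptions of Lemma~\ref{lem:onesided}. Let $E$ be the design it provides. Since $F_u$ is increasing and $F_u(\theta)/\theta$ is nonincreasing,
\[
F_u(\theta_E)\le F_u(\vartheta)\Bigl(1+\frac{(\theta_E-\vartheta)_+}{\vartheta}\Bigr)
\le F_u(\vartheta)\Bigl(1+\frac\pi2\,\frac{\sin((\theta_E-\theta_V)_+)}{\sin\vartheta}\Bigr).
\]
Integrate, and apply the Cauchy--Schwarz inequality for the probability measure $F_u(\vartheta)\dd\mu/R_\delta$. This gives
\[
r_m\le R(E)\le R_\delta\Bigl(1+\frac\pi2\sqrt{\Delta(E)}\Bigr).
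\]
We have $\frac\pi2(1+\sqrt2)<4$. Let $\delta\to0$ and take the infimum over $V$.

\paragraph{Part b).}
Let $D$ consist of $kM$ points labeled $(i,j)$, with $i\le k$ and $j\le M$. Let $\mu$ be uniform, $t=0$, and
\[
Z(i,j)=\sqrt b\,X_i+\sqrt{1-b}\,Y_{ij},\qquad b=\frac{k}{4m},
\]
where all $X_i,Y_{ij}$ are independent standard normal variables. Here $u=0$, so $\rho_V=\frac12-\frac1\pi\arcsin(\cos\theta_V)$. Put $\alpha=\arcsin\sqrt b$. Using the variables $X_1,\dots,X_k$ in Proposition~\ref{prop:formula}b) gives $\ell_k\le\frac12-\frac\alpha\pi$.

Consider a design with $m_i$ points in group $i$, where $\sum m_i\le m$. At any other point of that group,
\[
\cos^2\theta_E=\frac{m_ib^2}{1-b+m_ib}\le\min(b,\,m_ib^2).
\]
Convexity of $\arcsin$ on $[0,\sqrt b]$ gives $\arcsin(\cos\theta_E)\le\alpha\sqrt{m_ib}$. Moreover $\frac1k\sum_i\sqrt{m_ib}\le\sqrt{mb/k}=\frac12$. Allowing for the design points themselves, we obtain
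\[
r_m\ge\frac12-\frac{\alpha}{2\pi}-\frac{m}{2kM}.
\]
Since $\alpha\ge\sqrt b$ and $\ell_k\le\frac12$, for large $M$ we have
\[
r_m-\ell_k\ge\frac1{4\pi}\sqrt{\frac km}-\frac{m}{2kM}\ge\frac1{14}\sqrt{\frac km}\ge\frac17\sqrt{\frac km}\;\ell_k .
\]
In particular $r_m>0$, and then $\ell_k>0$ by part a). \qed

\subsection{Proof of Lemma~\ref{lem:onesided}}

For a design $E$, let $g_\x=(I-P_E)z_\x/s_E(\x)$ be the normalized residual, with $g_\x=0$ if $s_E(\x)=0$. Adding $\y$ to $E$ adds $g_\y\otimes g_\y$ to $P_E$.

\paragraph{Step 1: an initial design.}
For every $j\ge k$ there is $E^0$ with $|E^0|\le j$ and
\begin{equation}\label{eq:volume}
\int\sin^2\theta_{E^0}\dd\tilde\mu\le\frac{j+1}{j+1-k}.
\end{equation}
This is the volume sampling bound of~\cite{DRVW,GS}, and we recall its proof. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of the trace class operator $\int\xi_\x\otimes\xi_\x\dd\tilde\mu$, and let $\Sigma_j$ be their $j$th elementary symmetric function. By the variational principle, $\sum_{i>k}\alpha_i\le\int\sin^2\theta_V\dd\tilde\mu\le1$. Every set of $j+1$ indices contains at least $j+1-k$ indices larger than $k$. Hence $(j+1-k)\Sigma_{j+1}\le\Sigma_j$.

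Let $G_j(E)$ be the Gram determinant of $(\xi_\e)_{\e\in E}$, for a $j$-tuple $E$. The Cauchy--Binet formula gives $\int G_j\dd\tilde\mu^{\otimes j}=j!\,\Sigma_j$. Also $G_{j+1}(E,\x)=G_j(E)\sin^2\theta_E(\x)$. If $\Sigma_j>0$, draw $E^0$ with density proportional to $G_j$. The left side of~\eqref{eq:volume} then has expectation $(j+1)\Sigma_{j+1}/\Sigma_j$, which proves the claim. If $\Sigma_j=0$, the operator has rank $j'<j$, and the same computation with $j'$ points gives zero.

\paragraph{Step 2: a potential that dominates $\Delta$.}
Let $\zeta_\x=P_V\xi_\x/\|P_V\xi_\x\|$, or a fixed unit vector of $V$ if $P_V\xi_\x=0$. Define
\[
\Psi(E)=\int\dist^2(\zeta_\x,E)\dd\tilde\mu(\x).
\]
Suppose that $\theta_E(\x)>\theta_V(\x)$. The vector $\xi_\x$ makes the angle $\pi/2-\theta_E$ with $g_\x$ and the angle $\theta_V$ with $\zeta_\x$. The triangle inequality on the sphere gives $\langle g_\x,\zeta_\x\rangle\ge\sin(\theta_E-\theta_V)$. Since $g_\x$ is orthogonal to $E$, we conclude that
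\begin{equation}\label{eq:DeltaPsi}
\Delta(E)\le\int\langle g_\x,\zeta_\x\rangle^2\dd\tilde\mu(\x)\le\Psi(E).
\end{equation}
On the other hand $\|\zeta_\x-\xi_\x\cos\theta_V\|=\sin\theta_V$, so $\dist(\zeta_\x,E)\le\sin\theta_V+\sin\theta_E$. Take $j=\min(m,2k-1)$ in Step~1. Since $j+1\le2k$,
\begin{equation}\label{eq:Psi0}
\sqrt{\Psi(E^0)}\le1+\sqrt{\frac{j+1}{j+1-k}}\le(1+\sqrt2)\sqrt{\frac{k}{j+1-k}} .
\end{equation}
This proves the lemma when $m\le2k-1$.

\paragraph{Step 3: one more point lowers $\Psi$ by $\Delta/k$.}
The operator $B=\int\zeta_\x\otimes\zeta_\x\dd\tilde\mu$ has rank at most $k$, and $\zeta_\y$ lies in its range for $\tilde\mu$-almost every $\y$. Let $B^+$ be its pseudo-inverse. For such $\y$, the Cauchy--Schwarz inequality gives
\[
\langle g_\y,\zeta_\y\rangle^2\le\langle g_\y,Bg_\y\rangle\,\langle\zeta_\y,B^+\zeta_\y\rangle .
\]
The first factor on the right equals $\Psi(E)-\Psi(E\cup\{\y\})$. The second has integral $\tr(B^+B)\le k$. By~\eqref{eq:DeltaPsi}, there is thus a point $\y$ with
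\[
\Psi(E\cup\{\y\})\le\Psi(E)-\Delta(E)/k .
\]
Now let $m=2k-1+i$ with $i\ge1$. Add $i$ such points successively to $E^0$, and call the result $E$. Since $\Delta$ does not increase when points are added,
\[
\Delta(E)\le\Psi(E)\le\Psi(E^0)-i\,\Delta(E)/k .
\]
By~\eqref{eq:Psi0} we have $\Psi(E^0)\le(1+\sqrt2)^2$. Hence $\Delta(E)\le(1+\sqrt2)^2k/(k+i)$, and $k+i=m+1-k$. \qed

\section{Proof of Theorems~\ref{thm:A} and~\ref{thm:B}}\label{app:algo}

For a nonincreasing sequence $a$ tending to zero, let $N_a(\eps)=\min\{k\ge1:a_k<\eps\}$. The positive constants $c$ and $C$ may change from line to line, but never depend on $\eps$ or $m$. The key estimate bounds the number of steps needed to halve the error.

\begin{lemma}\label{lem:halving}
Assume~\eqref{eq:H} and fix $\eta>0$. For $0<\eps\le1/2$ put
\[
L=2\log\frac{2}{q\eps},\qquad
k=N_\ell\Bigl(\frac{q\eps}{16}\Bigr),\qquad
k'=N_w\Bigl(\frac{q\gamma}{36L}\Bigr),
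\]
and $\Lambda(\eps)=k+\eps^{-\eta}\min(k,k')$. In Algorithm~A, at most $C\Lambda(\eps)$ indices $m\ge0$ satisfy $\eps<R(E_m)\le2\eps$. The same holds for Algorithm~B, with $\bar R,\bar\ell$ in place of $R,\ell$.
\end{lemma}

We deduce Theorem~\ref{thm:A}; the deduction of Theorem~\ref{thm:B} is identical. The sequence $R(E_m)$ is nonincreasing and bounded by $1/2$. Each $\Lambda(\eps)$ is finite by~\eqref{eq:chain}, so $R(E_m)\to0$.

Multiply $(a_j)$ by a constant so that $a_1\ge1$ and $\ell_j\le qa_j/16$ for all $j$. Then $k\le N_a(\eps)$. Choose $p>0$ with $a_{2j}\ge2^{-p}a_j$ for all $j$, so that $a_i\le(2j/i)^pa_j$ for $i\le j$. For $0<\eps\le\delta\le1$, apply this with $j=N_a(\eps)$ and $i=N_a(\delta)-1\ge N_a(\delta)/2$. Since $a_i\ge\delta$ and $a_j<\eps$, we obtain
\begin{equation}\label{eq:N}
N_a(\delta)\le4(\eps/\delta)^{1/p}N_a(\eps).
\end{equation}

In case a), \eqref{eq:N} gives $\Lambda(\eps)\le2\eps^{-\eta}N_a(\eps)\le8N_a(\eps^{1+p\eta})$. In case b) we have $k'\le N_a(cL^{-1/\beta})$. For small $\eps$, \eqref{eq:N} then gives $k'\le C\eps^{1/p}L^{1/(p\beta)}N_a(\eps)$. The choice $\eta=1/(2p)$ yields $\Lambda(\eps)\le CN_a(\eps)$, a bound which is trivial when $\eps$ stays away from zero. In both cases
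\[
\Lambda(\eps)\le CN_a(\eps^\kappa)\qquad(0<\eps\le1/2),
\]
with $\kappa=1+p\eta$ in case a) and $\kappa=1$ in case b).

Apply Lemma~\ref{lem:halving} at the levels $2^i\eps\le1/2$, $i\ge0$, and sum with the help of~\eqref{eq:N}. At most $C_0N_a(\eps^\kappa)$ indices satisfy $R(E_m)>\eps$, for some constant $C_0$. For large $m$ choose $\eps^\kappa=2a_{\lfloor m/C_0\rfloor}$. There are then at most $m$ such indices, so $R(E_m)\le\eps=O(a_m^{1/\kappa})$. Since $\eta$ is arbitrary in case a), this proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:halving}}

Note that $L>1$. Put $\theta_*=\arctan L^{-1/2}$, so that $\sin\theta_*\ge(2L)^{-1/2}$. If $\rho_E(\x)\ge q\eps/4$ for some design $E$, then~\eqref{eq:twosided} and~\eqref{eq:H} give, at $\x$,
\begin{equation}\label{eq:relevant}
u^2\le L,\qquad s_n\ge\frac{\gamma}{2\sqrt L},\qquad s_n\sin\theta_*\ge\frac{\gamma}{3L}.
\end{equation}
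Fix $W$ with $\dim W\le k'$ and $\sup_Ds_W\le q\gamma/(36L)$.

\subsubsection*{Algorithm A}

Fix $V$ with $\dim V\le k$ and $R(V)\le\eps/16$. Let $E$ be a design with $R(E)>\eps$, and let $G=\sup_\y(R(E)-R(E\cup\{\y\}))$. It suffices to prove
\begin{equation}\label{eq:gain}
G\ge c\,\eps/\Lambda(\eps).
\end{equation}
Indeed, each step counted in the lemma then lowers $R$ by at least $qc\eps/\Lambda(\eps)$, and together these steps lower it by at most $2\eps$.

Let $\mathrm{d}\mu_E=\rho_E\dd\mu$. We first adapt the averaging argument used for the integrated variance in~\cite{DRVW,CETW}. Let $S'\subset D$ be a Borel set with $\mu_E(S')>0$, and let $V'$ have dimension at most $j$, where $j\ge1$. Suppose that $0<\theta_E<\pi/2$, $u^2\tan^2\theta_E\le b$ and $s_{V'}\le s_E/2$ on $S'$. We claim that
\begin{equation}\label{eq:corr}
G\ge\frac{e^{-b/2}}{6j}\,\mu_E(S').
\end{equation}

Let $g_\x$ be the normalized residual, as in Appendix~\ref{app:main}. For $\x,\y\in S'$, adding $\y$ to $E$ changes $\theta=\theta_E(\x)$ into $\theta'$, where $\sin\theta'=\sin\theta\,(1-\langle g_\x,g_\y\rangle^2)^{1/2}$. Hence $\theta-\theta'\ge\sin\theta-\sin\theta'\ge\langle g_\x,g_\y\rangle^2\,\theta/\pi$. By concavity and~\eqref{eq:F},
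\[
\rho_E(\x)-\rho_{E\cup\{\y\}}(\x)\ge F_u'(\theta)(\theta-\theta')\ge\frac{e^{-b/2}}{\pi}\,\langle g_\x,g_\y\rangle^2\rho_E(\x).
\]
The left side is nonnegative for all other $\x$. Integrate in $\x$, and average over $\y\in S'$ with respect to $\mu_E$. With $A=\int_{S'}g_\x\otimes g_\x\dd\mu_E$, this gives
\[
G\ge\frac{e^{-b/2}}{\pi}\,\frac{\tr A^2}{\mu_E(S')} .
\]
For $\x\in S'$, the unit vector $g_\x$ is within distance $1/2$ of $V''=(I-P_E)V'$. Thus $\tr(P_{V''}A)\ge\frac34\mu_E(S')$, and $\tr A^2\ge\frac{9}{16j}\mu_E(S')^2$ by Cauchy--Schwarz. Since $9/(16\pi)>1/6$, claim~\eqref{eq:corr} follows.

Now let $S=\{\rho_E\ge\max(4\rho_V,\eps/4)\}$. Its complement has $\mu_E$-measure at most $4R(V)+\eps/4\le\eps/2$, so $\mu_E(S)\ge\eps/2$. On $S$ we have~\eqref{eq:relevant}, and $s_V\le s_E/2$ by~\eqref{eq:half}. Put $\phi=\arctan\sqrt{\eta/2}$, and note that $e^{-\eta L/2}=(q\eps/2)^\eta$. At least one of the sets
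\[
S_1=S\cap\{\theta_E\le\theta_*\},\quad
S_2=S\cap\{\theta_*<\theta_E\le\phi\},\quad
S_3=S\cap\{\theta_E>\phi\}
\]
has $\mu_E$-measure at least $\eps/6$.

\emph{Case $S_1$.} Apply~\eqref{eq:corr} with $b=1$ and $V'=V$. This gives $G\ge c\eps/k$.

\emph{Case $S_2$.} By~\eqref{eq:relevant}, $s_E\ge\gamma/(3L)\ge2s_W$ on $S_2$. So~\eqref{eq:corr} applies with $b=\eta L/2$, and with either $V'=V$ or $V'=W$. This gives $G\ge c\eps^{1+\eta}/\min(k,k')$.

\emph{Case $S_3$.} Here $F_u'$ may be too small for~\eqref{eq:corr} to help, and we use the continuity of the paths. Let $J(\delta)$ be the least number of Borel sets of diameter at most $\delta$, for the pseudo-metric $\|z_\x-z_\y\|$, that cover $D$. Then
\begin{equation}\label{eq:sudakov}
\log J(\delta)=o(\delta^{-2})\qquad(\delta\to0).
\end{equation}
This is a standard consequence of Sudakov's inequality~\cite[Section~3.3]{LT}, which bounds $\delta\sqrt{\log J(\delta)}$ by an absolute constant times the expected supremum of the centered process. Indeed, apply that inequality on finitely many pieces of $D$ of Euclidean diameter at most $h$. It gives
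\[
\limsup_{\delta\to0}\ \delta\sqrt{\log J(\delta)}\le C\,\esp_n\sup_{|\x-\y|\le h}|z_\x-z_\y| .
\]
The right side tends to zero with $h$, since the paths are continuous and $\sup_D|z_\x|$ is integrable.

Take $\delta=\gamma\sin(\phi/2)/(2\sqrt L)$. By~\eqref{eq:sudakov}, $J(\delta)\le Ce^{\eta L/4}$. So $S_3$ has a Borel subset $S'$ of diameter at most $\delta$ with $\mu_E(S')\ge c\eps e^{-\eta L/4}$. Add any $\y\in S'$ to $E$. For $\x\in S'$, \eqref{eq:relevant} gives $s_{E\cup\{\y\}}(\x)\le\delta\le s_n(\x)\sin(\phi/2)$. The misclassification probability at $\x$ therefore drops by at least
\[
F_u(\phi)-F_u(\phi/2)\ge\frac\phi2F_u'(\phi)
\ge\frac{\phi}{2\pi}\,e^{-u^2/2}e^{-\eta L/4}
\ge\frac\phi\pi\,e^{-\eta L/4}\rho_E(\x).
\]
Hence $G\ge c\eps e^{-\eta L/2}\ge c'\eps^{1+\eta}$.

In all three cases~\eqref{eq:gain} holds.

\subsubsection*{Algorithm B}

We use a form of the determinant argument of DeVore, Petrova and Wojtaszczyk~\cite{DPW}. Let $v_1,\dots,v_M$ have norm at most $K$, where $K\ge1$. Suppose that each is at distance at least $1$ from the span of its predecessors, and that all are within $1/2$ of one space of dimension at most $j$, where $j\ge1$. Then
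\begin{equation}\label{eq:det}
M\le8j\log_2(2K).
\end{equation}
To see this we may assume $M\ge2j$. The eigenvalues of the Gram matrix have product at least $1$ and sum at most $MK^2$. The $M-j$ smallest have sum at most $M/4$, hence mean at most $1/2$. The arithmetic-geometric mean inequality gives $1\le(MK^2/j)^j\,2^{-M/2}$. With $x=M/j$ this reads $2^{x/2}\le xK^2$. Since $x\le4\cdot2^{x/4}$, we obtain~\eqref{eq:det}.

Fix $V$ with $\dim V\le k$ and $\bar R(V)\le q\eps/16$. Let $\mathcal I$ be the set of indices with $\eps<\bar R(E_m)\le2\eps$. Assume it is nonempty, and let $E'$ be the design at its first index. For $m\in\mathcal I$ we have $\rho_{E_m}(\e_{m+1})\ge q\eps$, so we may put
\[
\sigma_m=s_{E_m}(\e_{m+1})>0,\qquad v_m=(I-P_{E'})z_{\e_{m+1}}/\sigma_m .
\]
The vector $v_m$ is at distance $1$ from the span of $E_m$, which contains its predecessors. By~\eqref{eq:half}, it is within $1/2$ of $(I-P_{E'})V$.

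At the point $\e_{m+1}$, where~\eqref{eq:relevant} holds, write $\theta=\theta_{E_m}$, $\theta^0=\theta_{E'}$ and $\theta'=\min(\theta^0,\theta_*)$. Then $\|v_m\|=\sin\theta^0/\sin\theta$. We have $F_u(\theta')\le2\eps\le\frac2qF_u(\theta)$ and $u^2\tan^2\theta'\le1$. By~\eqref{eq:F}, $\theta'\le2\sqrt e\,\theta/q$, and therefore
\[
\sin\theta'\le\frac6q\,\sin\theta .
\]

If $\theta^0\le\theta_*$, then $\|v_m\|\le6/q$. By~\eqref{eq:det} there are at most $Ck$ such indices.

If $\theta^0>\theta_*$, then $\sin\theta\ge\frac q6\sin\theta_*$. Hence $\|v_m\|\le6\sqrt{2L}/q$, and $\sigma_m\ge q\gamma/(18L)$ by~\eqref{eq:relevant}. The second bound shows that $v_m$ is also within $1/2$ of $(I-P_{E'})W$. By~\eqref{eq:det} there are at most $C\min(k,k')\log(2L)$ such indices.

Since $\log(2L)\le C\eps^{-\eta}$, we conclude that $|\mathcal I|\le C\Lambda(\eps)$. \qed

\end{document}
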